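\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-2}

\usepackage{dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\moy}[1]{\left\langle #1 \right\rangle}
\newcommand{\moyst}[1]{\left\langle #1 \right\rangle_{\mathrm{st}}}
\newcommand{\dd}{\mathrm{d}}
\def\I{\mathrm{i}}
\def\un{\mathds{1}}
\def\Z{\mathcal{Z}}
\def\En{\mathcal{E}}
\def\M{\mathcal{M}}
\def\J{\mathcal{J}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\title{Lyapunov spectrum of the isotropic multichannel white noise
Schr\"odinger equation\\ from a Gibbs distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Grabsch's formula for the Lyapunov exponents of the
$N$-channel Schr\"odinger equation with an isotropic Hermitian Gaussian white
noise potential, for every $N$, real energy $E$ and disorder strength $T>0$.
Once normalized by their accumulated norm, $k$ solutions with vanishing
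Wronskian obey the Langevin equation of an anharmonic oscillator at temperature
$T$. The Gibbs distribution of this oscillator is stationary, and the sum of the
$k$ largest exponents is half the derivative of its free energy with respect to
$E$. The same distribution yields the relation between the localization length
and the density of states. The argument also covers the orthogonal and
symplectic versions of the model.
\end{abstract}

\maketitle

\emph{Introduction.---} Waves in a disordered wire are exponentially
localized~\cite{Anderson}. With $N$ channels there are $N$ decay rates, the
Lyapunov exponents, and the smallest one sets the localization length. For a
white noise potential, the solution of the case $N=1$ goes back to Frisch and
Lloyd and to Halperin~\cite{Frisch,Halperin}. For $N>1$, the scattering theory
of Dorokhov, Mello, Pereyra and Kumar (DMPK) describes the limit of weak
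disorder~\cite{DMPK,Beenakker}.

The isotropic multichannel model was solved at arbitrary disorder in 2026.
Fyodorov and Le Doussal found the density of states and the sum of all the
exponents in the unitary class~\cite{FLD}, and Fyodorov treated the three Dyson
classes~\cite{Fyodorov}. Grabsch then found each individual exponent in the
unitary class~\cite{Grabsch}. His derivation, the only one we know of, starts
from the Riccati matrix, which repeatedly diverges along the wire. This matrix
is rotated by a QR decomposition, and rotated again block by block. A stationary
density for two of the blocks is proposed as an integral over an auxiliary
positive matrix. It is verified by a matrix calculation that turns the
Fokker-Planck operator into a divergence in the auxiliary variable, followed by
an analysis of the boundary term.

In this Letter, we replace these steps by a single change of variables, which
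turns the Schr\"odinger equation into an oscillator in a heat bath. Its
coefficients are polynomial and its trajectories never diverge. Its stationary
distribution is read off from the fluctuation-dissipation relation, so that no
Fokker-Planck equation has to be solved. We need neither the uniqueness of this
distribution nor the ergodicity of the oscillator.

The ingredients have precedents. Normalizing a solution by means of
$1+\int_0^x|\psi|^2$ is the device of the Gel'fand-Levitan, or double
commutation, method~\cite{GL}. Similar functionals appear in the theory of time
delays~\cite{Comtet} and in identities of Dufresne and Matsumoto-Yor
type~\cite{MY}. Closest to our approach, Fyodorov~\cite{Fyodorov} found a
gradient structure for the full Riccati matrix at complex energy, which concerns
the case $k=N$ below. Our oscillator was suggested by completing the square in
the integrand of Ref.~\cite{Grabsch}. No result of
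Refs.~\cite{FLD,Fyodorov,Grabsch} is used in the proof.

\emph{Model and main results.---} Fix $N\geq1$, $E\in\mathbb{R}$ and $T>0$. The
equation is
\begin{equation}
  \label{eq:Schrod}
  \psi''=(W-E)\psi\:,
  \qquad
  W(x)=\sqrt{2T}\sum_{a=1}^{N^2}\eta_a(x)\,e_a\:,
\end{equation}
where the $\eta_a$ are independent real white noises of unit variance and the
$e_a$ form a basis of the $N\times N$ Hermitian matrices with
$\Tr[e_ae_b]=\delta_{ab}$. Equivalently, $W$ has the weight
$\exp[-\frac{1}{4T}\int\Tr W^2]$. Let $\Psi$ be the $N\times N$ solution with
$\Psi(0)=0$ and $\Psi'(0)=\un_N$. Writing $s_1\geq s_2\geq\cdots$ for the
singular values of a matrix, the Lyapunov exponents are
\begin{equation}
  \label{eq:Def}
  \gamma_k=\lim_{L\to\infty}\frac1L\ln s_k(\Psi(L))\:.
\end{equation}
The limit is taken in probability, because $\det\Psi(L)$ keeps returning to
zero. The same numbers are the $N$ largest almost sure exponents of the transfer
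matrix (see End Matter).

Set $\Z_{N,0}=1$, $w_r(h)=h^{r-\frac12}e^{-(Eh+h^3/12)/T}$ and
\begin{equation}
  \label{eq:Z}
  \Z_{N,k}=\int_{\mathbb{R}_+^k}\dd^kh
  \prod_{i<j}\frac{(h_i-h_j)^2}{h_i+h_j}\prod_{i=1}^kw_{N-k}(h_i)\:.
\end{equation}
We prove the main result of Ref.~\cite{Grabsch}: for $1\leq k\leq N$, the
limit~\eqref{eq:Def} exists and equals
\begin{equation}
  \label{eq:Main}
  \gamma_k=\frac T2\,\partial_E\ln\frac{\Z_{N,k-1}}{\Z_{N,k}}\:.
\end{equation}
We also prove its companion,
\begin{equation}
  \label{eq:Loc}
  \gamma_N=\frac T2\,\partial_E\ln\nu_N\:,
\end{equation}
where $\nu_N=\lim_{L\to\infty}\moy{\mathcal{N}_L}/L$ and $\mathcal{N}_L$ counts
the Dirichlet eigenvalues of $-\partial_x^2+W$ on $[0,L]$ below $E$.

\emph{Lyapunov exponents from a damped oscillator.---} Let $\Phi$ be an
$N\times k$ matrix of independent solutions of~\eqref{eq:Schrod} whose conserved
Wronskian $\Phi^\dagger\Phi'-\Phi'^\dagger\Phi$ is zero. We start from the
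familiar fact that generic $k$-volumes grow at the maximal rate,
\begin{equation}
  \label{eq:Volume}
  \frac{1}{2L}\ln\det[\Phi^\dagger\Phi](L)
  \longrightarrow\gamma_1+\cdots+\gamma_k
\end{equation}
in probability. Here \emph{generic} means that the initial data are random and
independent of $W$, that $\Phi(0)$ has a density, and that, given $\Phi(0)$, the
derivative $\Phi'(0)$ has a density on the real vector space
$\{S\Phi(0):S=S^\dagger\}$. A proof is included in the End Matter.

We cancel this growth by a feedback. Define the $k\times k$ matrix $g$, with
$g(0)=\un_k$, by
\begin{equation}
  \label{eq:Change}
  g'=-\tfrac12\,gH\:,\qquad q=\Phi g\:,\qquad H=q^\dagger q\:.
\end{equation}
The solution exists for all $x\geq0$, since $(gg^\dagger)'=-gHg^\dagger\leq0$.
For $k=1$ it is simply $q=\Phi/(1+\int_0^x|\Phi|^2)^{1/2}$. Liouville's formula
gives $\det g(L)=\exp(-\frac12\int_0^L\Tr H)$, so that $g$ is invertible and
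\begin{equation}
  \label{eq:Growth}
  \ln\det[\Phi^\dagger\Phi](L)=\ln\det H(L)+\int_0^L\Tr H\,\dd x\:.
\end{equation}

To find the equation of motion of $q$, put $v=q'$. Then $\Phi'g=v+\frac12qH$.
We differentiate both sides, with no It\^o correction because $\Phi$, $g$ and
$q$ are continuously differentiable:
\begin{equation*}
  (W-E)q-\tfrac12\left(v+\tfrac12qH\right)H=v'+\tfrac12vH+\tfrac12qH'\:.
\end{equation*}
The vanishing of the Wronskian reads
\begin{equation}
  \Omega\equiv q^\dagger v-v^\dagger q=0\:,
\end{equation}
hence $H'=2v^\dagger q$. We arrive at
\begin{equation}
  \label{eq:Langevin}
  \boxed{
  \begin{aligned}
    q'&=v\:,\\
    v'&=-q\left(E+\tfrac14H^2\right)+\left(W-qv^\dagger-vq^\dagger\right)q\:.
  \end{aligned}}
\end{equation}
The phase space $\Sigma$ is the set of pairs $(q,v)$ with $\Omega=0$ for which
$\binom qv$ has rank $k$. Every point of $\Sigma$ is an admissible initial
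condition: take $\Phi(0)=q$ and $\Phi'(0)=v+\frac12qH$. Since $\binom qv$ has
the same rank as $\binom{\Phi}{\Phi'}$, the solution of~\eqref{eq:Langevin}
stays in $\Sigma$ for all $x\geq0$.

\emph{Gibbs distribution and explicit results.---}
Equation~\eqref{eq:Langevin} describes an oscillator of energy
\begin{equation}
  \En(q,v)=\Tr\left[v^\dagger v+EH+\tfrac1{12}H^3\right]
\end{equation}
coupled to a bath at temperature $T$. To see this, let $D_0$ be the derivative
along the Hamiltonian vector field
$(\delta q,\delta v)=(v,-q(E+\frac14H^2))$, which conserves $\En$. Let $D_a$ be
the derivative along $(0,e_aq)$, the direction in which the noise $\eta_a$
pushes. Then
\begin{equation}
  D_a\En=\Tr[e_a(qv^\dagger+vq^\dagger)]\:,
\end{equation}
so the friction in~\eqref{eq:Langevin} is exactly $-\sum_a(D_a\En)\,e_aq$. This
is the fluctuation-dissipation relation. The generator is therefore
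$\mathcal{L}=D_0+\sum_a[TD_a^2-(D_a\En)D_a]$, that is,
\begin{equation}
  \label{eq:Generator}
  e^{-\En/T}\mathcal{L}f
  =D_0\big(e^{-\En/T}f\big)+T\sum_aD_a\big(e^{-\En/T}D_af\big)\:.
\end{equation}

All these vector fields are divergence free, since $\delta q$ depends only on
$v$ and $\delta v$ only on $q$. They all conserve $\Omega$, since
$\delta q^\dagger v$ and $q^\dagger\delta v$ are Hermitian. They thus preserve
the measure $\delta(\Omega)\,\dd q\,\dd v$ on $\Sigma$, and~\eqref{eq:Generator}
integrates to zero for every smooth $f$ with compact support in $\Sigma$. As the
process never leaves $\Sigma$, the Gibbs distribution
\begin{equation}
  \label{eq:Gibbs}
  \dd P_{\mathrm{st}}\propto e^{-\En/T}\,\delta(\Omega)\,\dd q\,\dd v
\end{equation}
is stationary (the standard facts used here are spelled out in the End Matter).

Its total mass is finite, and we now compute it. By unitary invariance, we may
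integrate over $v$ with $q_{ij}=\sqrt{h_j}\,\delta_{ij}$, where the $h_j>0$ are
the eigenvalues of $H$. Under the weight $e^{-\Tr[v^\dagger v]/T}$, the entries
\begin{equation}
  \label{eq:Omega}
  \Omega_{ij}=\sqrt{h_i}\,v_{ij}-\sqrt{h_j}\,\overline{v_{ji}}\:,
  \qquad i\leq j\leq k\:,
\end{equation}
are independent centered Gaussians of variance proportional to $h_i+h_j$. They
have one real component for $i=j$ and two for $i<j$. The integral over $v$ is
proportional to their density at zero, hence to
$\prod_ih_i^{-1/2}\prod_{i<j}(h_i+h_j)^{-1}$. The flat measure $\dd q$
contributes the Wishart Jacobian
$\prod_{i<j}(h_i-h_j)^2\prod_ih_i^{N-k}$~\cite{Forrester}. The joint density of
the $h_i$ is therefore the integrand of~\eqref{eq:Z} divided by $\Z_{N,k}$, and
\begin{equation}
  \label{eq:MeanH}
  \moyst{\Tr H}=-T\,\partial_E\ln\Z_{N,k}\:.
\end{equation}

To conclude, draw $(q,v)$ at $x=0$ from~\eqref{eq:Gibbs}, independently of $W$.
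By~\eqref{eq:Omega}, the constraint $\Omega=0$ means that $v=Sq$ for some
Hermitian $S$. Given $q$, the matrix $v$ is a nondegenerate Gaussian on this
space, which also contains $qH=(qq^\dagger)q$. The initial data of $\Phi$ are
thus generic. In~\eqref{eq:Growth}, the term $\ln\det H(L)$ is almost surely
finite and its law does not depend on $L$. Hence~\eqref{eq:Volume} gives
\begin{equation}
  \frac{1}{2L}\int_0^L\Tr H\,\dd x\longrightarrow\gamma_1+\cdots+\gamma_k
\end{equation}
in probability. By stationarity, the left-hand side has mean
$\frac12\moyst{\Tr H}$ and a bounded second moment. We may therefore average the
limit, and obtain
\begin{equation}
  \gamma_1+\cdots+\gamma_k=-\frac T2\,\partial_E\ln\Z_{N,k}\:.
\end{equation}
This holds for every $k$, which proves~\eqref{eq:Main}.

\emph{Relation with the density of states.---} For $k=N$, the energy levels are
counted by the zeros of $\det\Phi$, which are those of $\det q$. Thus $\nu_N$ is
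the equilibrium rate at which the smallest singular value $\sqrt{h_N}$ of $q$
hits zero. When $h_N\to0$, the pair factors in~\eqref{eq:Z} turn each remaining
$w_0(h_i)$ into $w_1(h_i)$, so this singular value has the density
$2N\Z_{N,N-1}/\Z_{N,N}$ at the origin. Its velocity is a centered Gaussian of
variance $T/2$, whose negative part has mean $\frac12\sqrt{T/\pi}$. The flux is
the product,
\begin{equation}
  \label{eq:IDoS}
  \nu_N=N\sqrt{\frac T\pi}\,\frac{\Z_{N,N-1}}{\Z_{N,N}}\:,
\end{equation}
which is Fyodorov's formula~\cite{Fyodorov,Grabsch}. This kinetic argument only
explains the result; the proof is in the End Matter.
Equations~\eqref{eq:Main} and~\eqref{eq:IDoS} give~\eqref{eq:Loc}.

\emph{Other symmetry classes.---} Let the $e_a$ now be an orthonormal basis of
the real symmetric ($\beta=1$) or quaternion Hermitian ($\beta=4$) matrices, and
take $\Phi$, $q$, $v$ real or quaternionic. For $\beta=4$, $\Tr$ and $\ln\det$
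are half their values in the complex representation, and Kramers pairs count
once. The derivation of~\eqref{eq:Gibbs} is unchanged. The entry $\Omega_{ij}$
has $\beta-1$ real components for $i=j$ and $\beta$ for $i<j$, and the Jacobian
is $\prod_{i<j}|h_i-h_j|^\beta\prod_ih_i^{\beta(N-k+1)/2-1}$~\cite{Forrester}.
Equations~\eqref{eq:Main}, \eqref{eq:Loc} and~\eqref{eq:IDoS} follow as before,
with
\begin{equation}
  \Z^{(\beta)}_{N,k}=\int_{\mathbb{R}_+^k}\!\dd^kh
  \prod_{i<j}\frac{|h_i-h_j|^\beta}{(h_i+h_j)^{\beta/2}}
  \prod_{i=1}^kw_{\frac\beta2(N-k)}(h_i)\:.
\end{equation}
As a check, rescaling $h\to h/E$ gives
$\gamma_k\simeq T[1+\beta(N-k)]/(4E)$ for $E\to+\infty$. This is the DMPK
pattern~\cite{Beenakker}, and its sum over $k$ agrees with the high energy
results of Ref.~\cite{Fyodorov}.

\emph{Discussion and conclusion.---} The integrals $\Z_{N,k}$ are partition
functions of a sextic matrix oscillator at zero angular momentum $\Omega$, and
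the disorder strength is its temperature. The positive matrix $H$, an
integration variable in Ref.~\cite{Grabsch}, appears here as the damping rate
that compensates the growth of the solutions. It is also the variable conjugate
to $E$ in the energy $\En$, which explains why the exponents are derivatives
with respect to $E$. The extension to $\beta=1,4$ was anticipated in
Ref.~\cite{Grabsch}.

Isotropy is essential to the argument. The friction in~\eqref{eq:Langevin} does
not depend on the law of $W$, so noises $\eta_a$ of unequal variances would act
as baths at different temperatures. We make no claim about that case.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\vspace{12pt}
\begin{center}\textbf{End Matter}\end{center}

The first two parts justify general facts that are usually taken for granted,
and involve no computation of the exponents. The third proves~\eqref{eq:IDoS}
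and is not needed for~\eqref{eq:Main}.

\emph{The measure on the phase space.---} The rank condition means that
$K=q^\dagger q+v^\dagger v$ is positive definite. For anti-Hermitian $A$, the
variation $(\delta q,\delta v)=(-vA,qA)$ gives $\delta\Omega=AK+KA$, which takes
every anti-Hermitian value. The components of $\Omega$ can therefore be
completed into local coordinates. Thus $\Sigma$ is a manifold,
$\delta(\Omega)\,\dd q\,\dd v$ is a smooth measure on it, and this measure is
preserved by every divergence free field that conserves $\Omega$.

The points of $\Sigma$ where $q$ has rank less than $k$ form a null set, as we
assumed in taking $h_j>0$. Indeed, $(q+\I v)^\dagger(q+\I v)=K$ on $\Sigma$, so
some maximal minor of $q+tv$ is a nonzero polynomial in $t$. Each orbit of the
measure preserving flow $(q+tv,v)$ therefore meets this set only finitely many
times, and Fubini's theorem applies. For $\beta=4$, here and below, $\I$ is the
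scalar of the complex representation.

Stationarity follows from Echeverr\'ia's criterion~\cite{Echeverria}: for a
nonexplosive stochastic differential equation with smooth coefficients on a
manifold, a probability measure $P$ is stationary if
$\int\mathcal{L}f\,\dd P=0$ for all smooth compactly supported $f$.

\emph{Existence of the exponents and growth of volumes.---} With
$B(x)=\int_0^xW$, Eq.~\eqref{eq:Schrod} is an ordinary linear system for
$(\psi,\psi'-B\psi)$, with coefficients affine in $E$ and quadratic in $B$. Let
$\M_{y,x}$ be the transfer matrix of $(\psi,\psi')$ from $x$ to $y$. Then
$\sup_{x\leq1}\ln\|\M_{x,0}^{\pm1}\|$ is integrable. By the Furstenberg-Kesten
theorem~\cite{FK}, the norm of a product of independent identically distributed
matrices with integrable log-norm has an almost sure, nonrandom growth rate.
Applied to exterior powers, it shows that $L^{-1}\ln s_n(\M_{L,0})$ converges
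almost surely to a finite constant, which we call $\gamma_n$.

Let $\J=\left(\begin{smallmatrix}0&\un\\-\un&0\end{smallmatrix}\right)$, so that
$\M^\dagger\J\M=\J$. Call a $2N\times N$ matrix $F$ of rank $N$ a \emph{frame}
if $F^\dagger\J F=0$, and let $\Psi_F$ be the solution with initial data $F$. We
claim that, for every fixed frame and $n\leq N$,
\begin{equation}
  \label{eq:AnyFrame}
  L^{-1}\ln s_n(\Psi_F(L))\longrightarrow\gamma_n
  \quad\text{in probability.}
\end{equation}
The Dirichlet frame gives~\eqref{eq:Def}.

For two fixed frames $F$ and $G$, the matrix $G^\dagger\M_{1,0}F$ is almost
surely invertible. Indeed, its determinant is an entire function of $E$. Its
zeros are eigenvalues of a self-adjoint boundary value problem, so they are
real, and hence countable. By Fubini's theorem the assertion holds for almost
every $E$. A change of $E$ adds a constant drift to $B$ on $[0,1]$, which
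preserves null events by the Cameron-Martin theorem, so it holds for every $E$.
Orthonormal frames form a compact set, so $\|(G^\dagger\M_{1,0}F)^{-1}\|$ is
bounded in probability uniformly over them. The bound persists for random
orthonormal frames independent of $\M_{1,0}$.

We use this at both ends of the wire. By the polar decomposition of a transfer
matrix~\cite{DMPK,Beenakker}, the $N$ leading right singular vectors of
$\M_{L,1}$ can be chosen to form an orthonormal frame $G$. It is independent of
$\M_{1,0}$, and the min-max principle gives
\begin{equation}
  s_N(G^\dagger\M_{1,0}F)\leq\frac{s_n(\M_{L,0}F)}{s_n(\M_{L,1})}
  \leq\|\M_{1,0}F\|\:.
\end{equation}
Hence $L^{-1}\ln s_n(\M_{L,0}F)\to\gamma_n$ in probability. Next write
$\M_{L,0}F=F_LC_L$, where $F_L$ is an orthonormal frame and $C_L$ is a square
matrix with the same singular values as $\M_{L,0}F$. Then
$\Psi_F(L+1)=[(\un\;\,0)\M_{L+1,L}F_L]\,C_L$. The bracket and its inverse are
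bounded in probability, which proves~\eqref{eq:AnyFrame}. For $\beta=1,4$, this
argument applies to the complex representation.

To deduce~\eqref{eq:Volume}, first take $\Phi=\Psi_Fb$ with $F=\binom{\un}{S}$.
Here the Hermitian matrix $S$ and the $N\times k$ matrix $b$ are standard
Gaussian, independent of each other and of $W$. If $u$ collects the $k$ leading
right singular vectors of $\Psi_F(L)$, then
\begin{equation}
  |\det(u^\dagger b)|^2
  \leq\frac{\det[\Phi^\dagger\Phi](L)}{\prod_{n\leq k}s_n(\Psi_F(L))^2}
  \leq\det(b^\dagger b)\:.
\end{equation}
Both bounds are almost surely positive and their laws do not depend on $L$,
so~\eqref{eq:Volume} holds for these data. Any generic data have a law
absolutely continuous with respect to that of $(b,Sb)$, and convergence in
probability survives such a change of measure.

\emph{Proof of the formula for the density of states.---} Take $k=N$ and the
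stationary initial data. For $\kappa>0$, the matrix
$\Theta=\Phi'+\I\kappa\Phi$ is invertible, since
$\Theta^\dagger\Theta=\Phi'^\dagger\Phi'+\kappa^2\Phi^\dagger\Phi$. Let
$\theta(x)$ be a continuous argument of $\det\Theta$. The matrix oscillation
theorem~\cite{Atkinson} states that $\mathcal{N}_L$ differs from
$[\theta(L)-\theta(0)]/\pi$ by at most a constant depending only on $N$. It
passes from smooth potentials to white noise by uniform approximation of $B$.

At each $x$, almost surely, $Z=\Phi'\Phi^{-1}=S+\frac12qq^\dagger$ is well
defined and Hermitian, with $S=vq^{-1}$. With $R=(Z+\I\kappa)^{-1}$, It\^o's
formula reads
\begin{equation}
  \theta'=\operatorname{Im}\Tr\Big[\I\kappa ZR+(W-E)R-T\sum_a(e_aR)^2\Big]\:.
\end{equation}
We average, using stationarity and $\|R\|\leq1/\kappa$. With
$\varphi(z)=z^2/(1+z^2)$, this gives
\begin{equation}
  \label{eq:Tail}
  \pi\nu_N=\lim_{\kappa\to\infty}\kappa\moyst{\Tr\varphi(Z/\kappa)}\:.
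\end{equation}
We may replace $Z$ by $S$. Indeed,
$\kappa\Tr[\varphi(Z/\kappa)-\varphi(S/\kappa)]$ tends to zero pointwise, and it
is bounded in modulus by $\Tr H$ because $|\varphi'|\leq1$.

In the basis where $q$ is diagonal,
$\Tr[v^\dagger v]=\sum_{i,j}h_j|S_{ij}|^2$. Given the $h_i$, the entries of $S$
are thus centered Gaussians with $\langle|S_{ij}|^2\rangle=T/(h_i+h_j)$. Let
$h_N$ be the smallest eigenvalue, at the cost of a factor $N$, and set
$h_N=t^2/\kappa^2$, so that $\kappa\,h_N^{-1/2}\dd h_N=2\,\dd t$. As
$\kappa\to\infty$ with $t,h_1,\ldots,h_{N-1}$ fixed, all the entries of
$S/\kappa$ tend to zero except $S_{NN}/\kappa=\xi/t$, where $\xi$ is a centered
Gaussian of variance $T/2$. The pair factors $(h_i-h_N)^2/(h_i+h_N)$ tend to
$h_i$. Therefore
\begin{equation}
  \label{eq:Flux}
  \pi\nu_N=N\frac{\Z_{N,N-1}}{\Z_{N,N}}
  \int_0^\infty2\moy{\frac{\xi^2}{\xi^2+t^2}}\dd t\:.
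\end{equation}
Dominated convergence applies because these pair factors are at most $h_i$, the
exponential in $w_0(h_N)$ is bounded, and the conditional mean of
$\Tr\varphi(S/\kappa)$ is at most $\min(N,N^2T/t^2)$. The integral
in~\eqref{eq:Flux} equals $\pi\moy{|\xi|}=\sqrt{\pi T}$, which
proves~\eqref{eq:IDoS}. For $\beta=1,4$, the off-diagonal variances are
multiplied by $\beta/2$ and the pair factors are raised to the power $\beta/2$.
The rest is unchanged.

\end{document}
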